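\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{assumption}{Assumption}

\def \bE {\mathbb{E}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \mF {\mathcal{F}}
\def \mR {\mathcal{R}}
\def \conv {\operatorname{conv}}
\def \dist {\operatorname{dist}}
\def \GoalVio {\textbf{GoalVio}}
\def \Reward {\textbf{Reward}}
\def \Loss {\textbf{Loss}}

\begin{document}
\title{Online Decision Making with Nonconvex Goals and Approximate Oracles: Near-Tight Rates in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonconvex Goals and Approximate Oracles}
\institute{}
\maketitle

\begin{abstract}
We study online decision making in which both the local feasible sets and the long-term goal may be nonconvex. The average of $T$ bounded outcome vectors in $\bR^m$ should lie in a given closed set and maximize a Lipschitz objective. Each local set is accessed through one call to a linear optimization oracle with error $\delta$, and the output of that call is implemented. For fixed $m\ge2$, known $T$ and $\delta$, and feasible instances in uniformly random order, we show that the minimax expected sum of constraint violation and regret is
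\[
T^{2/3}+T^{\frac{m+1}{m+3}}+\delta^{\frac{m-1}{2m+4}}\,T^{\frac{m+1}{m+2}}+\delta T
\]
up to logarithmic factors. A deterministic algorithm attains this rate for every closed goal, without feasibility slack. The lower bound holds for a single reverse convex constraint. The third term shows that a nonconvex goal can amplify oracle errors polynomially beyond their total $\delta T$. If $q\ge2$ calls per period are allowed and past local problems may be re-solved by a fixed oracle, this amplification disappears, and the minimax rate becomes $T^{2/3}+q^{-2/(m+1)}T^{(m-1)/(m+1)}+\delta T$, again up to logarithmic factors.
\end{abstract}

\section{Introduction}
Many allocation systems solve a hard local problem for each arriving request and are judged on the aggregate outcome. Chen, G\"unl\"uk, Lodi and Wang \cite{CGLW} showed that such a system needs very little access to its local problems. If the long-term goal is convex and has enough feasibility slack, one approximate solve per period suffices. In random order, the constraint violation is $O(\sqrt T)$, and the regret is $O(\sqrt T)$ plus a term proportional to the total oracle error. The local sets need not be convex.

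Long-term goals, however, are often nonconvex as well. A supplier may have to receive either no orders or a minimum share. Equal conversion rates for two groups form a bilinear equation in the aggregate counts. Economies of scale give reverse convex constraints and nonconcave objectives. We ask what can be achieved for such goals with the same access to the local problems, and how accurately those problems have to be solved.

In period $t=1,\dots,T$, a decision maker implements a decision with outcome $y_t\in\Omega_t$, where $\Omega_t\subseteq\bR^m$ is compact and possibly nonconvex. A closed goal set $\Psi\subseteq\bR^m$ and a $1$-Lipschitz objective $f$ are known in advance. With $\bar y=\frac1T\sum_ty_t$, the offline problem is
\begin{equation}\label{offline}
\max\ Tf(\bar y)\quad\text{s.t.}\quad y_t\in\Omega_t\ \ (t=1,\dots,T),\qquad \bar y\in\Psi .
\end{equation}
This is the formulation of Agrawal and Devanur \cite{AD}, without convexity of $\Psi$ or concavity of $f$. An additive reward can be recorded as one of the $m$ coordinates.

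Suppose that $m\ge2$ is fixed, that the local sets are bounded and arrive in random order, and that the horizon $T$ and the oracle error $\delta$ are known. Our main result (Theorems~\ref{thm:upper} and~\ref{thm:lower}) is that, with one oracle call per period, the best worst-case guarantee on violation plus regret is
\begin{equation}\label{rate}
\mR_m(T,\delta):=T^{2/3}+T^{\frac{m+1}{m+3}}+\delta^{\frac{m-1}{2m+4}}\,T^{\frac{m+1}{m+2}}+\delta T,
\end{equation}
up to a factor $O(\log^3T)$. In particular, one exact solve per period gives sublinear loss for every closed goal.

Two features of \eqref{rate} have no counterpart in the convex theory. First, the dimension enters the exponent of $T$. Second, oracle errors do not simply add up. For $m=3$, an exact oracle gives a loss of order $T^{2/3}$. An oracle with $\delta=T^{-1/2}$ has total error only $\sqrt T$, yet it raises the optimal loss to order $T^{7/10}$. Theorem~\ref{thm:resolve} gives the optimal rate when past local problems may be re-solved. With a constant number of calls per period, the first feature then persists and the second does not.

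\section{Problem Setting and Related Work}
\subsection{Performance Metrics}
Let $\|\cdot\|$ be the Euclidean norm, $B$ its unit ball, and $h_Z(p)=\max_{y\in Z}\langle p,y\rangle$ the support function of a compact set $Z$. The \emph{attainable set} and the benchmark are
\[
K:=\frac1T\sum_{t=1}^T\conv(\Omega_t),\qquad z_R:=T\max_{y\in K\cap\Psi}f(y).
\]
Only the local sets are convexified here, and $z_R$ is at least the value of \eqref{offline}. We measure
\[
\Reward:=Tf(\bar y),\qquad \GoalVio:=T\dist(\bar y,\Psi),
\]
and combine the two into
\[
\Loss:=\GoalVio+[z_R-\Reward]_+ .
\]
Throughout, $m\ge2$ is fixed, $d:=m-1$, $T\ge3$ and $L:=\ln T$. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $m$. They may be exponential in $m$ or larger.

\subsection{Problem Setting}
\begin{assumption}[Random permutation]\label{as:order}
There are unknown nonempty compact sets $Z_1,\dots,Z_T\subseteq B$ such that $\Omega_t=Z_{\pi(t)}$ for a uniformly random permutation $\pi$. The instance is feasible, in the sense that $K\cap\Psi\neq\emptyset$.
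\end{assumption}
No feasibility slack is assumed. Note that $K$ does not depend on $\pi$ and that $\Loss\le4T$. We write $\mF_t$ for the $\sigma$-algebra generated by $\pi(1),\dots,\pi(t)$.

\begin{assumption}[One approximate call per period]\label{as:oracle}
In period $t$, the algorithm chooses a price $p_t\in\bR^m$ based on $y_1,\dots,y_{t-1}$. It then observes and implements $y_t=O_t(p_t;\Omega_t)$. For a known $\delta\in[0,1]$ and all $p$ and $i$,
\begin{equation}\label{oracle}
O_t(p;Z_i)\in Z_i,\qquad \langle p,O_t(p;Z_i)\rangle\ge h_{Z_i}(p)-\delta\|p\|.
\end{equation}
The map $O_t$ may be chosen adversarially as a function of the instance and of the first $t-1$ periods.
\end{assumption}
The algorithm knows $T$ and has no other access to the local sets. We restrict oracle calls only. In particular, our algorithms solve one nonconvex problem in $m$ variables involving $\Psi$ and $f$, and we make no claim about its running time.

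\begin{remark}\label{rem:reward}
The oracle of \cite{CGLW} maximizes $r-\langle p,y\rangle$, for a separate bounded reward $r\ge0$, with error $\delta_++\delta_\times\|p\|$. If it accepts all prices, it yields \eqref{oracle} for the outcome $(r,y)$ and any $\delta>\delta_++\delta_\times$, provided reward may be discarded. For a direction $(\mu,p)$ with $\mu>0$, call it at $-p/\mu$. For $\mu\le0$, call it at a large multiple of $-p$ and record a reward of zero. Hence, after scaling, our upper bounds apply to that model with the reward counted as a coordinate.
\end{remark}

\subsection{Related Work}
Online linear programs in random order can be solved near-optimally by re-solving \cite{KRTV} or by learning dual prices \cite{AD}. The price-based approach covers convex goals and concave objectives \cite{AD}, concave regularizers \cite{BLM}, and cumulative inequalities of mixed sign \cite{CSCM}. Approximate oracles are studied in \cite{CGLW} and, for Blackwell approachability, in \cite{GM}. These works concern convex targets. Sun and Lin \cite{SL} study a structured allocation problem with increasing returns. We know of no published rates for general nonconvex goals under a limit on oracle calls.

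Our algorithm estimates a convex body. Dudley \cite{Dud} and Bronshtein and Ivanov \cite{BI} showed that polytopes with $O(\epsilon^{-(m-1)/2})$ facets or vertices approximate any convex body in $B$ within $\epsilon$. Our grid of proximal points is a functional form of their constructions. From noisy support \emph{values} in prescribed directions, root-mean-square error $\epsilon$ takes order $\epsilon^{-(m+3)/2}$ measurements \cite{GKM,Gun}. We observe noisy support \emph{points} in adaptively chosen directions, and we need a uniform error bound. For smooth functions, derivative data are known to speed up estimation \cite{HY}. The difficulty here is that the function is nonsmooth and its subgradients are adversarially inexact.

We also use Blackwell's steering rule \cite{Bla}, the standard high-probability analysis of strongly convex stochastic gradient descent \cite{KT}, and multilevel Monte Carlo estimation \cite{Hei}.

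\section{A Learn-and-Steer Framework}\label{sec:alg}
When $\Psi$ is convex, an algorithm can keep revising its target, because an average of acceptable targets is acceptable. When $\Psi$ is nonconvex, time spent on an abandoned target may be lost. Our algorithm therefore learns $K$ in as few periods as possible, selects one target, and steers toward it.

\subsection{Convexification and a Proximal Interpretation}
The set $K$ is determined by the values of $h_K$ on the $2m$ facets of the cube $[-1,1]^m$, which we treat one at a time. After relabeling coordinates and changing a sign, a facet is $\{(1,u):u\in U\}$ with $U:=[-1,1]^d$. Put $\phi(u):=h_K(1,u)$. To \emph{query $u$} means to use the price $(1,u)$. For $w\in\bR^m$, let $w'$ denote its last $d$ coordinates.

Let $\bar\delta:=\sqrt m\,\delta$ and $p=(1,u)$. Any $w\in K$ with $\langle p,w\rangle\ge h_K(p)-\delta\|p\|$ gives an approximate value and an approximate subgradient:
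\begin{equation}\label{subgrad}
|\langle p,w\rangle-\phi(u)|\le\bar\delta,\qquad
\phi(v)\ge\phi(u)+\langle w',v-u\rangle-\bar\delta\quad(v\in U).
\end{equation}
The second inequality follows from $\phi(v)\ge\langle(1,v),w\rangle$. Early oracle outputs are noisy observations of such points $w$ (Lemma~\ref{lem:sample}).

For $x\in[-2,2]^d$, define
\[
F_x(u):=\phi(u)+\tfrac12\|u-x\|^2,\qquad M(x):=\min_{u\in U}F_x(u),
\]
and let $u(x)$ be the minimizer. These are the Moreau envelope and the proximal point of $\phi$ on $U$. Let $X_j:=[-2,2]^d\cap2^{-j}\mathbb Z^d$ for $j\ge0$. The envelope on this grid determines $\phi$ up to the square of the mesh, even when $\phi$ is nonsmooth.

\begin{lemma}\label{lem:recon}
Suppose $|\hat M(x)-M(x)|\le\alpha$ for all $x\in X_j$, and let
\begin{equation}\label{recon}
\hat h(1,u):=\max_{x\in X_j}\bigl\{\hat M(x)-\tfrac12\|u-x\|^2\bigr\}.
\end{equation}
Then $|\hat h(1,u)-\phi(u)|\le\alpha+d\,4^{-j}/8$ for all $u\in U$.
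\end{lemma}

\subsection{A Multiscale Proximal Algorithm}
Fix a working accuracy $\eta$ with $\max\{\delta,1/T\}\le\eta\le1/2$, and define
\[
J:=\min\{j\ge0:2^{-j}\le\sqrt\eta\},\qquad j_0:=\min\{j\ge0:2^{-j}\sqrt\delta\le\eta\}.
\]
Then $j_0\le J=O(L)$, and $j_0=J$ when $\eta=\delta$. For $x\in X_j\setminus X_{j-1}$, its \emph{parent} $x^-$ is a nearest point of $X_{j-1}$. For a sufficiently large constant $C_1$, put
\[
\epsilon:=C_1\eta\bigl(1+(J-j_0)L\bigr).
\]

Algorithm~\ref{alg} first locates the proximal points of the grid $X_J$. It then needs the value of $\phi$ at each of them. Measuring a value directly takes about $\eta^{-2}$ periods. Integrating subgradients from a known point at distance $\ell$ takes only about $\ell^2\eta^{-2}$ periods, but an inexact oracle can bias the integral by about $\ell\sqrt\delta$. The algorithm therefore measures values on the coarse grid $X_{j_0}$ and integrates at all finer scales.

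\begin{algorithm}[tb!]
\caption{A Multiscale Proximal Algorithm for Problem \eqref{offline}}\label{alg}
\begin{algorithmic}
\For{each facet of $[-1,1]^m$}
\State \textbf{Locate.} For each $x\in X_J$, start from $u_1=0$. For $k=1,\dots,\lceil L/\eta\rceil$, query $u_k$, observe the output $y$, and set
\[u_{k+1}=\operatorname{proj}_U\bigl(u_k-\tfrac2k(y'+u_k-x)\bigr).\]
\State Let $\hat u(x)$ be the average of the queried points.
\State \textbf{Anchor.} For each $x\in X_{j_0}$, query $\hat u(x)$ for $\lceil L/\eta^2\rceil$ periods. Let $\hat\phi_x$ be the average of $\langle(1,\hat u(x)),y\rangle$ over the outputs $y$.
\State \textbf{Propagate.} For $j=j_0+1,\dots,J$ and $x\in X_j\setminus X_{j-1}$, put $D=\hat u(x)-\hat u(x^-)$ and $n=1+\lceil L4^{-j}/\eta^2\rceil$. Query $\hat u(x^-)+\frac knD$ for $k=1,\dots,n-1$. Let $\hat\phi_x$ be $\hat\phi_{x^-}$ plus the average of $\langle y',D\rangle$ over the outputs $y$.
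\State Define $\hat h$ on the facet by \eqref{recon}, with $j=J$ and $\hat M(x)=\hat\phi_x+\frac12\|\hat u(x)-x\|^2$.
\EndFor
\State \textbf{Select.} Let $\hat K$ consist of all $y\in B$ with $\langle p,y\rangle\le\hat h(p)+\epsilon$ on every facet. Let $\hat y$ maximize $f$ over $\hat K\cap\Psi$, or let $\hat y=0$ if this set is empty.
\State \textbf{Steer.} In each remaining period $t$, use the price $p_t=\sum_{s<t}(\hat y-y_s)$.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\subsection{Guarantees with One Oracle Call per Period}
In this subsection, Assumptions~\ref{as:order} and~\ref{as:oracle} are in force. Let $N$ be the deterministic number of periods used before the selection step. The main estimate is that $K$ is learned in Hausdorff distance.

\begin{lemma}\label{lem:learn}
We have
\[
N=O\Bigl(L^2\bigl(\eta^{-2}+\eta^{-\frac{m+1}2}+\delta^{\frac{m-1}2}\eta^{-(m+1)}\bigr)\Bigr).
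\]
If $N\le\eta T$, then $K\subseteq\hat K\subseteq K+2\epsilon B$ with probability at least $1-2/T$.
\end{lemma}

The steering rule then reaches any target close to $K$.

\begin{lemma}\label{lem:steer}
Fix $N<T$ and let $\hat y\in B$ be $\mF_N$-measurable. If $p_t=\sum_{s<t}(\hat y-y_s)$ for all $t>N$, then
\[
\bE\bigl[T\|\bar y-\hat y\|\,\big|\,\mF_N\bigr]\le4N+4\sqrt T+\bigl(\delta+\dist(\hat y,K)\bigr)T .
\]
\end{lemma}

To balance the length of the learning phase against its accuracy, put
\[
\theta:=T^{-1/3}+T^{-\frac2{m+3}}+\bigl(\delta^{\frac{m-1}2}/T\bigr)^{\frac1{m+2}},
\]
so that $\mR_m(T,\delta)=(\theta+\delta)T$.

\begin{theorem}\label{thm:upper}
Fix $m\ge2$ and suppose Assumptions~\ref{as:order} and~\ref{as:oracle} hold. Let $\eta=\max\{\delta,C_2L\theta\}$ for a sufficiently large constant $C_2$. Run Algorithm~\ref{alg} if $\eta\le1/2$, and use arbitrary prices otherwise. Then, for every closed $\Psi$ and every $1$-Lipschitz $f$,
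\[
\bE[\Loss]=O\Bigl(\bigl(T^{2/3}+T^{\frac{m+1}{m+3}}+\delta^{\frac{m-1}{2m+4}}T^{\frac{m+1}{m+2}}\bigr)\log^3T+\delta T\Bigr).
\]
\end{theorem}

\subsection{A Matching Lower Bound}
All four terms are needed for the reverse convex goal $\Psi_0:=\{y:\|y\|\ge1/3\}$, even with $f=0$. For convenience, we describe hard instances in $3B$ for the goal $\{y:\|y\|\ge1\}$. Shrinking them by a factor of $3$ preserves \eqref{oracle} and divides the violation by $3$.

\begin{example}\label{ex}
Let $\epsilon>0$ now denote a small height, and let $v$ be a hidden unit vector. We define two oracles $o_v$ on unit prices. Other prices are normalized, and the zero price is treated as the first coordinate vector $e_1$. In both cases, the local set $W_v$ is the range of $o_v$, and it contains $(1+\epsilon)v$. Moreover, for parameters $\rho$ and $\gamma$ given below,
\begin{equation}\label{cap}
o_v(p)=(1-\epsilon)p\ \text{ if }\|p-v\|\ge\rho,\qquad \|o_v(p)-(1-\epsilon)p\|\le\gamma\ \text{ for all }p.
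\end{equation}

\emph{The spike.} Let $o_v(p)=(1+\epsilon)v$ if $(1+\epsilon)\langle p,v\rangle>1-\epsilon$, and $o_v(p)=(1-\epsilon)p$ otherwise. This oracle is exact. The first case implies $\langle p,v\rangle>1-2\epsilon$, so \eqref{cap} holds with $\rho=2\sqrt\epsilon$ and $\gamma=3\sqrt\epsilon$.

\emph{The hill.} For $\delta>0$, let $\rho=2\epsilon/\sqrt\delta$ and
\[
o_v(p)=\bigl(1-\epsilon+2\epsilon\,[1-\|p-v\|/\rho]_+\bigr)\,p .
\]
Then \eqref{cap} holds with $\gamma=2\epsilon$. The oracle satisfies \eqref{oracle}, since for unit vectors $p,\tilde p$ at distance $s$,
\[
\langle p,o_v(\tilde p)-o_v(p)\rangle\le2\epsilon s/\rho-(1-\epsilon)s^2/2\le\sqrt\delta\,s-s^2/4\le\delta .
\]
An exact maximizer would be tilted toward the top of the hill. This oracle uses its tolerance to conceal the tilt.
\end{example}

In either instance, an algorithm can meet the goal only by heading toward $v$ almost from the start. Random translations of the local sets make $v$ hard to find in time.

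\begin{theorem}\label{thm:lower}
Fix $m\ge2$, and let $\Psi=\Psi_0$ and $f=0$. For all sufficiently large $T$, all $\delta\in[0,1]$ and every randomized algorithm, there are an instance and an oracle satisfying Assumptions~\ref{as:order} and~\ref{as:oracle} such that
\[
\bE[\GoalVio]=\Omega\bigl(\mR_m(T,\delta)\bigr).
\]
The oracle does not depend on time, and \eqref{offline} is feasible without convexification.
\end{theorem}

\begin{remark}[Feasibility slack does not help]
In the instances of Theorem~\ref{thm:lower}, before shrinking, give every action a separate reward of $1$. Add to every local set an action with reward $0$ and outcome $2e_1$. The strong feasibility condition of \cite{CGLW} then holds with slack $1$. For the priced objective $r-\langle p,y\rangle$, let the oracle return the better of the new action and the old output at $-p$. This oracle has $\delta_+=0$ and $\delta_\times=\delta$.

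Any one-call algorithm for the new instance can be simulated on the old one. The two outcome sums differ in norm by at most $5$ for each use of the new action, and the number of uses equals the regret. Hence expected violation plus regret is still $\Omega(\mR_m(T,\delta))$. For this format, with $m$ constrained coordinates and a separate reward, Theorem~\ref{thm:upper} and Remark~\ref{rem:reward} give the rate $\mR_{m+1}$. We do not close this gap of one dimension.
\end{remark}

\subsection{Performance with Re-solving}
We next enlarge the algorithm's access to the local problems.

\begin{assumption}[Re-solving]\label{as:resolve}
There is one fixed oracle $O$ satisfying \eqref{oracle} for a known $\delta\in[0,1]$. In period $t$, the algorithm may make $q\ge2$ adaptive calls, each on any of $\Omega_1,\dots,\Omega_t$. It must implement an output obtained for $\Omega_t$.
\end{assumption}

\begin{theorem}\label{thm:resolve}
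Fix $m\ge2$ and suppose Assumptions~\ref{as:order} and~\ref{as:resolve} hold. There is a deterministic algorithm that, for every closed $\Psi$ and every $1$-Lipschitz $f$, achieves
\[
\bE[\Loss]=O\Bigl(\bigl(T^{2/3}+q^{-\frac2{m+1}}T^{\frac{m-1}{m+1}}\bigr)\log^4T+\delta T\Bigr).
\]
For $\Psi=\Psi_0$ and all sufficiently large $T$, every randomized algorithm has, for some feasible instance and oracle,
\[
\bE[\GoalVio]=\Omega\Bigl(T^{2/3}+q^{-\frac2{m+1}}T^{\frac{m-1}{m+1}}+\delta T\Bigr).
\]
\end{theorem}

For example, let $m>5$ and $\delta=0$. Up to logarithmic factors, a worst-case loss of $T^{2/3}$ requires $T^{(m-5)/6}$ calls per period, and that many suffice.

\appendix
\section{Some Supporting Inequalities}
We use the following bounds of Hoeffding \cite{Hoe}. A centered random variable $\xi$ with $|\xi|\le c$ satisfies $\bE e^{\lambda\xi}\le e^{\lambda^2c^2/2}$. The average of $n$ martingale differences bounded by $c$ exceeds $s$ in absolute value with probability at most $2e^{-ns^2/(2c^2)}$. The same tail bound holds for the deviation of the mean of $n$ samples drawn without replacement from a population in $[-c,c]$.

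\begin{lemma}\label{lem:sample}
For a deterministic algorithm and $t\le\eta T$, we can write $y_t=w_t+b_t+\zeta_t$, where $w_t$ and $b_t$ are $\mF_{t-1}$-measurable and
\begin{enumerate}
\item $w_t\in K$ and $\langle p_t,w_t\rangle\ge h_K(p_t)-\delta\|p_t\|$;
\item $\|b_t\|\le2\eta$, $\|\zeta_t\|\le2$ and $\bE[\zeta_t\mid\mF_{t-1}]=0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_t=\frac1T\sum_iO_t(p_t;Z_i)$. Averaging \eqref{oracle} over $i$ gives the first claim. The conditional mean $\bE[y_t\mid\mF_{t-1}]$ is the average of the same vectors over the indices that have not yet arrived. It therefore differs from $w_t$ by a vector $b_t$ of norm at most $2(t-1)/T$. Set $\zeta_t=y_t-\bE[y_t\mid\mF_{t-1}]$. \qed
\end{proof}

The next inequality bounds the error made by integrating inexact subgradients. It requires no smoothness.

\begin{lemma}\label{lem:line}
Let $A>0$, $\beta\ge0$, $0\le\bar\delta\le A$ and $n\ge2$. Suppose $\psi:[0,1]\to\bR$ satisfies $\psi(0)=\psi(1)=0$ and
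\[
-\beta-A\min\{s,1-s\}\le\psi(s)\le0 .
\]
If $\psi(s)\ge\psi(k/n)+g_k(s-k/n)-\bar\delta$ for all $s\in[0,1]$ and $k=1,\dots,n-1$, then
\[
\Bigl|\frac1n\sum_{k=1}^{n-1}g_k\Bigr|\le3\sqrt{A\bar\delta}+\frac{2A}n+(\beta+\bar\delta)(2+\ln n).
\]
\end{lemma}
\begin{proof}
Write $\psi_k=\psi(k/n)$, and let $i=\max\{1,\lceil n\sqrt{\bar\delta/A}\,\rceil\}\le n$. For $k\le n-i$, taking $s=(k+i)/n$ gives $g_k/n\le(\psi_{k+i}-\psi_k+\bar\delta)/i$. Also,
\[
\sum_{k=1}^{n-i}(\psi_{k+i}-\psi_k)=\sum_{k=n-i+1}^n\psi_k-\sum_{k=1}^i\psi_k\le i\Bigl(\beta+\frac{Ai}n\Bigr).
\]
These indices therefore contribute at most $\beta+Ai/n+\bar\delta n/i$.

For $n-i<k<n$, taking $s=1$ gives $g_k/n\le A/n+(\beta+\bar\delta)/(n-k)$. These indices contribute at most $Ai/n+(\beta+\bar\delta)(1+\ln n)$. Since $Ai/n\le\sqrt{A\bar\delta}+A/n$ and $\bar\delta n/i\le\sqrt{A\bar\delta}$, the upper bound on the sum follows. For the lower bound, apply this to $\psi(1-s)$ with the slopes $-g_{n-k}$. \qed
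\end{proof}

The last inequality shows that the instances of Example~\ref{ex} force an early commitment.

\begin{lemma}\label{lem:commit}
Let $W_v$ be either set of Example~\ref{ex}, with $\epsilon\le1/64$ and $\rho\le1/4$. Let $z_1,\dots,z_T\in W_v$. If $\langle z_t,v\rangle\le0$ for at least $4\epsilon T$ indices $t$, then $\|\sum_tz_t\|\le(1-\epsilon)T$.
\end{lemma}
\begin{proof}
Suppose $\|\sum_tz_t\|>(1-\epsilon)T$, and let $\omega$ be the unit vector in the direction of the sum. Some $z_t$ has $\langle\omega,z_t\rangle>1-\epsilon$. Its norm exceeds $1-\epsilon$, so its direction $\hat z=z_t/\|z_t\|$ satisfies $\|\hat z-v\|\le\rho$. Moreover, $\langle\omega,\hat z\rangle>\frac{1-\epsilon}{1+\epsilon}\ge1-2\epsilon$, so $\|\omega-\hat z\|\le2\sqrt\epsilon$. Hence $\|\omega-v\|\le1/2$.

The numbers $1+\epsilon-\langle\omega,z_t\rangle$ are nonnegative, and their sum is less than $2\epsilon T$. If $\langle z_t,v\rangle\le0$, then $\langle\omega,z_t\rangle\le(1+\epsilon)/2$, and the corresponding number is at least $1/2$. There are thus fewer than $4\epsilon T$ such indices. \qed
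\end{proof}

\section{Proofs}
\subsection{Proof of Lemma \ref{lem:recon}}
\begin{proof}
By definition, $M(x)-\frac12\|u-x\|^2\le\phi(u)$ for every $x$. For the reverse direction, let $w\in K$ maximize $\langle(1,u),\cdot\rangle$. Then $g=w'$ is a subgradient of $\phi$ at $u$, and $u+g\in[-2,2]^d$. For every $x$,
\begin{align*}
M(x)&\ge\min_{v\in\bR^d}\bigl\{\phi(u)+\langle g,v-u\rangle+\tfrac12\|v-x\|^2\bigr\}\\
&=\phi(u)+\tfrac12\|u-x\|^2-\tfrac12\|x-u-g\|^2 .
\end{align*}
Some $x\in X_j$ satisfies $\|x-u-g\|^2\le d\,4^{-j}/4$. Finally, replacing $M$ by $\hat M$ changes the maximum in \eqref{recon} by at most $\alpha$. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:learn}}
\begin{proof}
\emph{Number of periods.} We have $|X_j|=O(2^{jd})$, $2^J\le2/\sqrt\eta$ and $2^{j_0}\le\max\{1,2\sqrt\delta/\eta\}$. Locating takes $O(L\eta^{-1-d/2})$ periods. Anchoring takes $O(L\eta^{-2}+L\delta^{d/2}\eta^{-2-d})$ periods. Propagation takes
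\[
O\Bigl(L\eta^{-2}\sum_{j=0}^J2^{j(d-2)}\Bigr)=O\bigl(L^2(\eta^{-2}+\eta^{-1-d/2})\bigr)
\]
periods. This gives the bound on $N$.

Now assume $N\le\eta T$. Then Lemma~\ref{lem:sample} applies in every learning period, and each $w_t$ satisfies \eqref{subgrad}. Fix a facet. Within each block of queries, we index the periods by $k$.

\medskip\noindent
\emph{Locating.} Fix $x\in X_J$. Let $n=\lceil L/\eta\rceil$, $a_k=\|u_k-u(x)\|^2$ and $G_k=y_k'+u_k-x$, and note that $\|G_k\|=O(1)$. Put $\xi_k=-\langle\zeta_k',u_k-u(x)\rangle$. By \eqref{subgrad}, Lemma~\ref{lem:sample} and $\delta\le\eta$,
\begin{align*}
F_x(u_k)-M(x)&\le\langle w_k'+u_k-x,\,u_k-u(x)\rangle-\tfrac12a_k+\bar\delta\\
&\le\langle G_k,u_k-u(x)\rangle+\xi_k-\tfrac12a_k+O(\eta).
\end{align*}
Since projection is nonexpansive,
\[
\langle G_k,u_k-u(x)\rangle\le\tfrac k4(a_k-a_{k+1})+\|G_k\|^2/k .
\]
The sum of the right-hand side over $k\le n$ is at most $\frac14\sum_ka_k+O(L)$.

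Since $|\xi_k|\le2\sqrt{a_k}$, the process $\exp\bigl(\frac18\sum_{i\le k}(\xi_i-a_i/4)\bigr)$ is a supermartingale. By Markov's inequality, $\sum_{k\le n}(\xi_k-a_k/4)\le16L$ with probability at least $1-T^{-2}$. On this event the terms in $a_k$ cancel, and convexity of $F_x$ gives
\begin{equation}\label{located}
F_x(\hat u(x))-M(x)\le O(L/n)+O(\eta)\le\beta,
\end{equation}
where $\beta$ is a constant multiple of $\eta$.

Let $g(x):=x-u(x)$. The maps $u(\cdot)$ and $g(\cdot)$ are $1$-Lipschitz, and $g(x)$ is a subgradient of $\phi$ relative to $U$ at $u(x)$ \cite{Mor}. Writing $\hat u=\hat u(x)$ and expanding the square,
\[
F_x(\hat u)-M(x)=\bigl[\phi(\hat u)-\phi(u(x))-\langle g(x),\hat u-u(x)\rangle\bigr]+\tfrac12\|\hat u-u(x)\|^2 .
\]
Both terms are nonnegative, so \eqref{located} bounds each of them by $\beta$. Consequently, $\|\hat u(x)-u(x)\|\le\sqrt{2\beta}$ and
\begin{equation}\label{tangent}
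\phi(v)\ge\phi(\hat u(x))+\langle g(x),v-\hat u(x)\rangle-\beta\qquad(v\in U).
\end{equation}

\medskip\noindent
\emph{Anchoring.} Let $x\in X_{j_0}$. By \eqref{subgrad}, Lemma~\ref{lem:sample} and the martingale tail bound, $|\hat\phi_x-\phi(\hat u(x))|=O(\eta)$ with probability at least $1-2T^{-2}$.

\medskip\noindent
\emph{Propagating.} Let $x\in X_j\setminus X_{j-1}$ with $j_0<j\le J$, and suppose \eqref{located} holds for $x$ and $x^-$. Put $\ell=2^{-j}$, so that $\eta\le4\ell^2$ and $\ell\sqrt\delta\le\eta$. Since $\|x-x^-\|=O(\ell)$, we have
\[
\|D\|=O(\ell),\qquad \|g(x)-g(x^-)\|=O(\ell).
\]
Let $\Delta=\phi(\hat u(x))-\phi(\hat u(x^-))$ and
\[
\psi(s)=\phi(\hat u(x^-)+sD)-\phi(\hat u(x^-))-s\Delta .
\]
This function is convex and vanishes at $0$ and $1$, so it is nonpositive on $[0,1]$. Put $\alpha_0=\langle g(x^-),D\rangle-\Delta$ and $\alpha_1=\langle g(x),D\rangle-\Delta$. Applying \eqref{tangent} at both endpoints gives
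\[
\psi(s)\ge\alpha_0s-\beta,\qquad\psi(s)\ge-\alpha_1(1-s)-\beta .
\]
At $s=1$ and $s=0$, respectively, these give $\alpha_0\le\beta$ and $\alpha_1\ge-\beta$. Since $|\alpha_1-\alpha_0|=O(\ell^2)$ and $\beta=O(\ell^2)$, both $|\alpha_0|$ and $|\alpha_1|$ are $O(\ell^2)$. Thus $\psi$ satisfies the hypothesis of Lemma~\ref{lem:line} for a constant multiple $A$ of $\ell^2$, which we take large enough that $A\ge\bar\delta$.

By \eqref{subgrad}, the slopes $g_k=\langle w_k',D\rangle-\Delta$ also satisfy the hypothesis of that lemma. Hence
\[
\Bigl|\frac1{n-1}\sum_{k=1}^{n-1}\langle w_k',D\rangle-\Delta\Bigr|=O\bigl(\ell\sqrt\delta+\ell^2/n+\eta L\bigr)=O(\eta L).
\]
When $w_k$ is replaced by $y_k$, the terms $b_k$ change the average by $O(\eta)$. With probability at least $1-2T^{-2}$, the terms $\zeta_k$ change it by $O(\ell\sqrt{L/(n-1)})=O(\eta)$. Each propagation step therefore adds an error of $O(\eta L)$.

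\medskip\noindent
\emph{Conclusion.} Over all facets there are at most $T$ blocks of queries, so all the events above hold with probability at least $1-2/T$. Every $x\in X_J$ is joined to $X_{j_0}$ by at most $J-j_0$ parent steps. Together with \eqref{located}, this gives
\[
|\hat M(x)-M(x)|=O\bigl(\eta+(J-j_0)\eta L\bigr).
\]
By Lemma~\ref{lem:recon}, $|\hat h-h_K|\le\epsilon$ on every facet if $C_1$ is large enough. Hence $K\subseteq\hat K$. Every $p$ on a facet has $\|p\|\ge1$, so each $y\in\hat K$ satisfies $\langle p,y\rangle\le h_K(p)+2\epsilon\|p\|$. By homogeneity this holds for all $p$, which means that $y\in K+2\epsilon B$. \qed
\end{proof}

\subsection{Proof of Lemma \ref{lem:steer}}
\begin{proof}
All expectations are conditional on $\mF_N$. Write the point of $K$ nearest to $\hat y$ as $y^*=\frac1T\sum_iy_i^*$ with $y_i^*\in\conv(Z_i)$. Let $\mu_t$ be the average of $y^*_{\pi(t)},\dots,y^*_{\pi(T)}$. Then $\|\mu_{N+1}-y^*\|\le2N/T$. For $t>N$, the variance formula for sampling without replacement gives $\bE\|\mu_t-\mu_{N+1}\|^2\le1/(T-t+1)$.

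Let $S_t=\sum_{s\le t}(y_s-\hat y)$. For $t>N$ we have $p_t=-S_{t-1}$, so \eqref{oracle} implies
\[
\bE\bigl[\langle S_{t-1},y_t-\hat y\rangle\,\big|\,\mF_{t-1}\bigr]\le\|S_{t-1}\|\bigl(\|\mu_t-\hat y\|+\delta\bigr).
\]
Put $a_t=(\bE\|S_t\|^2)^{1/2}$ and $c_t=\delta+\dist(\hat y,K)+2N/T+(T-t+1)^{-1/2}$. Expanding $\|S_t\|^2$ and applying the Cauchy--Schwarz inequality yields
\[
a_t^2\le a_{t-1}^2+2c_ta_{t-1}+4\le(a_{t-1}+c_t)^2+4 .
\]
Since $a_N\le2N$, induction gives $a_t\le2N+\sum_{s=N+1}^tc_s+2\sqrt{t-N}$. Take $t=T$ and use $\sum_{k\le T}k^{-1/2}\le2\sqrt T$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}
\begin{proof}
If $\eta>1/2$, the claim follows from $\Loss\le4T$. Otherwise, Lemma~\ref{lem:learn} gives
\[
\frac N{\eta T}=O\Bigl(\frac{L^2}T\bigl(\eta^{-3}+\eta^{-\frac{m+3}2}+\delta^{\frac{m-1}2}\eta^{-(m+2)}\bigr)\Bigr)=O(C_2^{-2}).
\]
Here we used $\eta\ge C_2L\theta$ and the fact that the three powers of $1/\eta$ are at least $2$. Thus $N\le\eta T$ for large $C_2$.

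The event $K\subseteq\hat K\subseteq K+2\epsilon B$ belongs to $\mF_N$. On this event, $\hat y\in\Psi$, $Tf(\hat y)\ge z_R$ and $\dist(\hat y,K)\le2\epsilon$. In particular, $\Loss\le2T\|\bar y-\hat y\|$. The complementary event contributes at most $4T\cdot2/T$ to the expected loss. Lemma~\ref{lem:steer} now gives $\bE[\Loss]=O(\epsilon T+\sqrt T)$.

If $\eta=\delta$, then $j_0=J$ and $\epsilon=O(\delta)$. Otherwise, $\epsilon=O(L^2\eta)=O(L^3\theta)$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
\begin{proof}
We work in $3B$ with the goal $\{y:\|y\|\ge1\}$ and treat the four terms of \eqref{rate} separately. We use distributions over instances that do not depend on the algorithm, so we may assume that the algorithm is deterministic. Given the hidden parameter, the local sets will be i.i.d. Conditional on their multiset, their order is then uniform. It therefore suffices to show that, with constant probability, the instance is feasible and the violation is large. Below, $c>0$ is a sufficiently small constant and $T$ is large.

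\medskip\noindent
\emph{The term $\delta T$.} This is the obstruction of \cite[Example 1]{CGLW}. Let every local set be $\{(1-\delta)e_1,e_1\}$, and let the oracle always return the first point. The violation is $\delta T$.

\medskip\noindent
\emph{The term $T^{2/3}$.} We use a standard two-point argument. Let $\epsilon=cT^{-1/3}$ and $n=\lceil2\epsilon T\rceil$. Let $\xi_t\in\{-1,1\}$ be i.i.d., with a hidden mean that is $\epsilon$ or $-\epsilon$ with equal probability. Take $\Omega_t=\{(\xi_t-1)e_1,(\xi_t+1)e_1\}$ with an exact oracle. Write $y_t=(\xi_t+s_t)e_1$, and use bars for averages over all $T$ periods. The instance is feasible, since one can take every $s_t$ equal to a sign of $\bar\xi$.

The two laws of $(\xi_1,\dots,\xi_n)$ have Kullback--Leibler divergence $O(n\epsilon^2)=O(c^3)$. By Pinsker's inequality, with probability at least $1/3$ the product of $\sum_{t\le n}s_t$ and the hidden mean is nonpositive. This holds even if the algorithm sees the local sets. By Chebyshev's inequality, $\bar\xi$ is within $\epsilon/2$ of its mean with probability $1-o(1)$.

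Suppose both events occur and, by symmetry, that the mean is $\epsilon$. Then $\bar s\in[-1,1-2\epsilon]$ and $\bar\xi\in[\epsilon/2,3\epsilon/2]$. Hence $|\bar s+\bar\xi|\le1-\epsilon/2$, and the violation is at least $\epsilon T/2$.

\medskip\noindent
\emph{The two remaining terms.} Fix a symmetric probability density $\lambda$ on $\bR^m$ that is supported in $B$ and has a smooth square root. For a constant $C_0$ and every shift $s\in\bR^m$,
\begin{equation}\label{affinity}
\int\sqrt{\lambda(y)\lambda(y-s)}\,dy=1-\tfrac12\bigl\|\sqrt\lambda-\sqrt{\lambda(\cdot-s)}\bigr\|_{L^2}^2\ge1-C_0\|s\|^2 .
\end{equation}
Take either construction of Example~\ref{ex}. Draw $v$ uniformly from the unit sphere, and draw $\xi_1,\dots,\xi_T$ independently from $\lambda$. Let $\Omega_t=W_v+\xi_t$, with oracle output $o_v(p)+\xi_t$. We may assume that all prices are unit vectors. We claim that the expected violation on some feasible instance is at least $\epsilon T/16$, provided
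\begin{equation}\label{conditions}
\epsilon\le\tfrac1{64},\quad\rho\le\tfrac14,\quad C_0\gamma^2\le1,\quad\epsilon^2T\ge32,\quad\epsilon T\rho^d\gamma^2\le c_0
\end{equation}
for a small constant $c_0$.

Let $n=\lceil8\epsilon T\rceil\le9\epsilon T$. Let $\sigma=O(\rho^d)$ be the normalized measure of the cap $\{p:\|p-v\|<\rho\}$ on the sphere, and let $k=\lfloor8n\sigma\rfloor$. Define $E_v$ as the event that, among the first $n$ prices, at least half satisfy $\langle p_t,v\rangle\le0$ and at most $k$ lie in the cap.

We compare three laws of the first $n$ outputs. The law $\bP_v$ is the true one given $v$. Under $\bP_0$, every output is $(1-\epsilon)p_t+\xi_t$. Under $\bP_v'$, the first $k$ queries in the cap are answered as under $\bP_v$, and all other queries as under $\bP_0$. By \eqref{cap}, $\bP_v(E_v)=\bP_v'(E_v)$.

The law $\bP_0$ does not depend on $v$. For any sequence of prices, the first condition in $E_v$ holds for $v$ or for $-v$. By Markov's inequality, the second fails for at most a $1/8$ fraction of the directions $v$. The average of $\bP_0(E_v)$ over $v$ is therefore at least $3/8$.

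Along any history, the conditional laws of the next output under $\bP_0$ and $\bP_v'$ differ in at most $k$ periods. In each such period, their affinity (the integral of the square root of the product of the densities) is at least $1-C_0\gamma^2$, by \eqref{cap} and \eqref{affinity}. By backward induction, if at most $i$ such periods remain, the conditional laws of all remaining outputs have affinity at least $(1-C_0\gamma^2)^i$. Thus $\bP_0$ and $\bP_v'$ have affinity at least $1-C_0k\gamma^2$.

Two laws with affinity $a$ are at total variation distance at most $\sqrt{1-a^2}$. Here this distance is at most $\sqrt{2C_0k\gamma^2}$, which is at most $1/8$ when $c_0$ is small. It follows that $E_v$ has probability at least $1/4$ in the true experiment.

By Chebyshev's inequality, $\|\bar\xi\|\le\epsilon/2$ except with probability $4/(\epsilon^2T)\le1/8$. When this bound holds, the decisions $(1+\epsilon)v+\xi_t$ are feasible for \eqref{offline}. If $E_v$ also holds, then at least $4\epsilon T$ of the points $z_t=o_v(p_t)$ satisfy $\langle z_t,v\rangle\le0$. Lemma~\ref{lem:commit} then gives $\|\bar y\|\le1-\epsilon/2$. So, with probability at least $1/8$, the instance is feasible and the violation is at least $\epsilon T/2$. This proves the claim.

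For the spike, take $\epsilon=cT^{-2/(m+3)}$. Then $\epsilon T\rho^d\gamma^2=O(T\epsilon^{(m+3)/2})=O(c^{(m+3)/2})$ and $\epsilon^2T\to\infty$. So \eqref{conditions} holds, and the violation is $\Omega(T^{(m+1)/(m+3)})$.

For the hill, we may assume $\delta\ge T^{-2/3}$, since otherwise the third term of \eqref{rate} is smaller than the first. Take $\epsilon=c(\delta^{d/2}/T)^{1/(m+2)}$. Then $cT^{-1/3}\le\epsilon\le c$, and
\[
\rho=2c\,(\delta^{3/2}T)^{-\frac1{m+2}}\le2c,\qquad
\epsilon T\rho^d\gamma^2=O(T\epsilon^{m+2}\delta^{-d/2})=O(c^{m+2}).
\]
So \eqref{conditions} holds again, and $\epsilon T=c\,\delta^{\frac{m-1}{2m+4}}T^{\frac{m+1}{m+2}}$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:resolve}}
\begin{proof}
\emph{Upper bound.} For a large constant $C_3$, let
\[
\eta=\max\bigl\{\delta,\ C_3L^4\bigl(T^{-1/3}+(qT)^{-2/(m+1)}\bigr)\bigr\}.
\]
We may assume $\eta\le1/2$. Define $J$ as in Section~\ref{sec:alg}, so that $\delta\le4\cdot4^{-j}$ for all $j\le J$. Fix a facet.

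We first approximate a single stored set $Z_i$ at level $j\le J$. In this step, $\phi$, $F_x$, $M$ and $u(x)$ are defined with $\conv(Z_i)$ in place of $K$. Oracle outputs then satisfy \eqref{subgrad} without noise. For each $x\in X_j$, run the center-of-gravity method from $U$. That is, query the centroid $u_k$ of the current body, obtain $y_k$, and keep the points $u$ with $\langle y_k'+u_k-x,u-u_k\rangle\le0$. If the normal vector is zero, then $u_k$ minimizes $F_x$ within $\bar\delta$ and we stop.

Each cut leaves at most a fraction $1-1/e$ of the volume \cite{Gru}. After $O(L)$ cuts, some point $u$ of $u(x)+4^{-j}(U-u(x))$ has therefore been removed, say at step $k$. By \eqref{subgrad} and convexity,
\[
F_x(u_k)\le F_x(u)+\bar\delta\le M(x)+O(4^{-j}).
\]
Hence $\min_k\{\langle(1,u_k),y_k\rangle+\frac12\|u_k-x\|^2\}$ estimates $M(x)$ within $O(4^{-j})$. By Lemma~\ref{lem:recon}, $O(L2^{jd})$ calls produce an $O(1)$-Lipschitz function $\phi_{i,j}$ with
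\[
\sup_{u\in U}|\phi_{i,j}(u)-h_{Z_i}(1,u)|=O(4^{-j}).
\]
Because the oracle is fixed, $\phi_{i,j}$ does not depend on $\pi$.

Put $\phi_{i,-1}=0$ and $n_j=\lceil L^316^{-j}/\eta^2\rceil$. We use the multilevel estimator
\[
\hat h(1,u)=\sum_{j=0}^J\frac1{n_j}\sum_{t=1}^{n_j}\bigl(\phi_{\pi(t),j}(u)-\phi_{\pi(t),j-1}(u)\bigr).
\]
Over all facets, it requires $O(\sum_jn_jL2^{jd})=O(L^5(\eta^{-2}+\eta^{-d/2}))$ calls. The algorithm waits for $n_0$ arrivals and then devotes $q-1$ calls per period to this computation. Meanwhile, it serves each current request with one call at an arbitrary price. The learning phase can thus be given a fixed length
\[
N=O\bigl(L^5(\eta^{-2}+\eta^{-d/2}/q)\bigr),
\]
which is at most $\eta T$ for large $C_3$.

The summands at level $j$ are $O(4^{-j})$. Apply Hoeffding's bound for sampling without replacement, with a union bound over levels, facets and a $1/T$-net of $U$. With probability $1-O(1/T)$, every level is within $O(4^{-j}\sqrt{L/n_j})=O(\eta/L)$ of its population mean on the net. The Lipschitz bound extends this to all of $U$. The population means telescope to $\frac1T\sum_i\phi_{i,J}$, which is within $O(\eta)$ of $h_K(1,\cdot)$.

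Thus $|\hat h-h_K|\le\epsilon$ on every facet, where $\epsilon$ is now a constant multiple of $\eta$. Select and steer as in Algorithm~\ref{alg} with this $\epsilon$. As in the proof of Theorem~\ref{thm:upper}, Lemma~\ref{lem:steer} gives $\bE[\Loss]=O(\eta T)$.

\medskip\noindent
\emph{Lower bound.} The arguments for $\delta T$ and $T^{2/3}$ in the proof of Theorem~\ref{thm:lower} apply unchanged. We may therefore assume that the middle term exceeds $T^{2/3}$. Let $\epsilon=c(qT)^{-2/(m+1)}$ and $n=\lceil8\epsilon T\rceil$. Let every local set be the spike $W_v$, with $v$ uniform and no translation.

Fix a deterministic algorithm, and consider its first $n$ periods when every unit price $p$ is answered by $(1-\epsilon)p$. This run does not depend on $v$. The probability that one of its at most $qn$ prices lies in the cap around $v$ is $O(qn\epsilon^{d/2})=O(c^{(m+1)/2})\le1/4$. If none does, the run coincides with the true one. Moreover, with probability at least $1/2$, at least half of its $n$ implemented outcomes have a nonpositive inner product with $v$.

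With probability at least $1/4$, Lemma~\ref{lem:commit} therefore applies to the true run. The violation is then at least $\epsilon T=c\,q^{-2/(m+1)}T^{(m-1)/(m+1)}$. \qed
\end{proof}

\end{document}
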